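# A Müntz Theorem for Signature Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Signature kernels are a standard tool for learning from time series and other path-valued data. They are weighted sums over the levels of the signature, and the usual guarantees of universality require every weight to be positive. We determine which levels are actually needed. On $p$-rough paths in dimension at least two, the kernel is universal if and only if level zero is present and, for every integer $k\le p$, the reciprocals of the levels present have a divergent sum both over the even multiples of $k$ and over the odd multiples of $k$. We also characterize the signature kernels that are strictly positive definite, and those that are characteristic on compact sets or after normalization. For unnormalized kernels and unbounded laws we find the critical density of levels. It is one half for laws whose expected signature decays like that of Brownian motion.

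## 1 Introduction

In many learning tasks a single input is a whole stream of measurements, such as a pen stroke or a price history. Such an input is modelled by a path $x:[0,1]\to\mathbb R^d$. We take $d\ge2$ throughout. The natural substitutes for monomials are the iterated integrals
$$
S_w(x)=\int_{0<t_1<\dots<t_n<1}dx^{i_1}_{t_1}\cdots dx^{i_n}_{t_n},
$$
indexed by the words $w=i_1\cdots i_n$ in the letters $1,\dots,d$. The family $S(x)=(S_w(x))_w$, with $S_\emptyset=1$, is the *signature* of $x$. The words of length $|w|=n$ form its *level* $n$.

The signature is also defined for weakly geometric $p$-rough paths, $p\ge1$. These are the continuous paths of finite $p$-variation in the free nilpotent group of step $\lfloor p\rfloor$ [10, 15]. For $p<2$ they are ordinary paths, while Brownian motion requires $p>2$. Two paths have the same signature exactly when they are tree-like equivalent [3, 12]. We therefore take as input space the set $X_p$ of signatures of such paths, with the topology of coordinatewise convergence.

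Given weights $\alpha_n\ge0$, the *weighted signature kernel* [5, 13, 21] is
$$
K(g,h)=\sum_{n=0}^\infty\alpha_n\sum_{|w|=n}g_wh_w,\qquad g,h\in X_p. \tag{1.1}
$$
To ensure convergence, we assume that $\sum_n\alpha_nC^n(n!)^{-2/p}<\infty$ for all $C>0$. We write $\mathcal H_K$ for the reproducing kernel Hilbert space of $K$, and
$$
\Lambda:=\{n\ge0:\alpha_n>0\}
$$
for the set of levels in use. Regression, two-sample testing and interpolation call for the following three properties.

**Definition 1.1.** A set $Z\subseteq X_p$ is *$p$-compact* if it is compact and consists of signatures of paths with uniformly bounded $p$-variation. The kernel $K$ is

- *universal* on $X_p$ if $\operatorname{span}\{K(g,\cdot):g\in Z\}$ is dense in $C(Z)$ for every $p$-compact $Z$;
- *characteristic* on a class of probability laws if $\mu\mapsto\int K(\cdot,h)\,d\mu(h)$ is injective on that class;
- *strictly positive definite* on $X_p$ if its Gram matrix at any finite set of distinct points is invertible.

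The signatures of a compact set of rough paths form a $p$-compact set. Our counterexamples to universality live on sets of this kind, so nothing changes if only these sets are tested.

To dispense with compactness, Chevyrev and Oberhauser [9] rescale the signature. Put $(D_\lambda g)_w:=\lambda^{|w|}g_w$.

**Definition 1.2.** A *normalization* is a map $\Theta(g)=D_{\lambda(g)}g$ with $\lambda(g)>0$, defined on the square-summable families with $g_\emptyset=1$, that is injective and is continuous and bounded in the $\ell^2$ norm. For bounded weights, the *normalized kernel* is $K_\Theta(g,h):=K(\Theta g,\Theta h)$.

Much is known when all levels are used. Universality for positive weights is proved in [6, Theorem 2.2.3], and the normalized kernel with unit weights is characteristic [9]. The expected signature determines the law when its radius of convergence is infinite [8], and even when it is positive [23, Corollary 19.2]. An infinite radius also gives density of signature features in $L^q$ [7]. These results leave open which weights make (1.1) universal or characteristic. The Stone–Weierstrass argument does not decide this, because the features need not span an algebra once levels are missing. For power series in $xy$ on the real line, Wang and Zhang [22, Proposition 4.3] characterized universality by applying the Müntz theorem to each parity. Pinkus [19] characterized the strictly positive definite dot-product kernels. We know of no corresponding result for signatures, even for paths of finite length.

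This paper gives the answer for every $p$. After some preparation in Section 2, we show in Section 3 that the question is governed by the greatest common divisor of the nonzero levels of a signature. For $p$-rough paths this divisor takes exactly the values $1,\dots,\lfloor p\rfloor$. Section 4 deduces necessary and sufficient conditions for the three properties above, and for $K_\Theta$ to be characteristic on all laws. The conditions become strictly stronger each time $p$ reaches an integer. Section 5 treats unbounded laws without normalization, where a positive proportion of the levels is needed.

## 2 Reduction to Annihilating Measures

This section collects the facts about signatures that we use and restates the problem in terms of measures. A *measure* always means a finite signed Borel measure.

Let $G$ be the set of real families $g=(g_w)$ with $g_\emptyset=1$ that satisfy the shuffle identity
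$$
g_ug_v=\sum_{w\in\operatorname{Sh}(u,v)}g_w. \tag{2.1}
$$
The sum runs over the $\binom{|u|+|v|}{|u|}$ interleavings of $u$ and $v$, counted with multiplicity. The set $G$ is closed in the product topology and contains $X_p$. Regard $g$ as a formal series in noncommuting variables $e_1,\dots,e_d$. Then $G$ is a group with unit $\mathbf 1$, it contains the exponentials of Lie polynomials, and
$$
(g^{-1})_w=(-1)^{|w|}g_{\bar w}, \tag{2.2}
$$
where $\bar w$ is $w$ reversed [20]. By Lyons' extension theorem [15, Theorem 2.2.1], each $g\in X_p$ satisfies
$$
|g_w|\le C^{|w|}(|w|!)^{-1/p}\quad\text{for all }w, \tag{2.3}
$$
where $C$ depends only on $p$, $d$ and a bound on the $p$-variation. In particular $g$ is *entire*, meaning that $\max_{|w|=n}|g_w|^{1/n}\to0$.

Let $A_n$ be the span of the functions $g\mapsto g_w$ with $|w|=n$. By (2.1), $A_mA_n\subseteq A_{m+n}$. A measure $\sigma$ on $G$ *annihilates level $n$* if $\int f\,d\sigma=0$ for all $f\in A_n$. By the Stone–Weierstrass theorem, a compactly supported measure that annihilates every level is zero.

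The first lemma is the duality for kernels given by a series of features; see [17] and [22, Lemma 4.1].

**Lemma 2.1.**

(i) $K$ is universal on $X_p$ if and only if no nonzero measure on a $p$-compact set annihilates $\Lambda$.

(ii) $K$ is characteristic on the laws carried by $p$-compact sets if and only if no nonzero measure on a $p$-compact set annihilates $\Lambda\cup\{0\}$.

(iii) $K$ is strictly positive definite on $X_p$ if and only if no nonzero finitely supported measure on $X_p$ annihilates $\Lambda$.

*Proof.* If $\int K(g,g)^{1/2}d|\sigma|<\infty$, the feature map $g\mapsto(\sqrt{\alpha_{|w|}}\,g_w)_w$ is Bochner integrable in $\ell^2$. Hence
$$
\Big\|\int K(\cdot,h)\,d\sigma(h)\Big\|_{\mathcal H_K}^2=\iint K\,d\sigma\,d\sigma=\sum_n\alpha_n\sum_{|w|=n}\Big(\int g_w\,d\sigma\Big)^2. \tag{2.4}
$$
This gives (iii). It also gives (ii), since by the Jordan decomposition every measure of total mass zero is a multiple of a difference of two laws.

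On a $p$-compact set $Z$, the series (1.1) converges uniformly by (2.3). Together with (2.4), this shows that a measure on $Z$ annihilates all $K(g,\cdot)$, $g\in Z$, exactly when it annihilates $\Lambda$. The Hahn–Banach theorem yields (i). $\square$

Call a set $M$ of nonnegative integers a *Müntz set* if $\sum_{m\in M\setminus\{0\}}1/m=\infty$. The Müntz theorem [4, Section 4.2] states that, for $0\le a<b$, the functions $1$ and $t^m$, $m\in M$, span a dense subspace of $C[a,b]$ if and only if $M$ is a Müntz set. Part (ii) of the next lemma is the parity obstruction of [22, Proposition 4.3], written in terms of measures.

**Lemma 2.2.** Let $M$ be a set of positive integers.

(i) Let $\tau$ be a measure on $[0,b]$ that annihilates $t^m$ for all $m\in M$. If $M$ is a Müntz set, or if $M$ is infinite and $\tau$ is finitely supported, then $\tau$ vanishes on $(0,b]$.

(ii) Suppose that the elements of $M$ of one parity do not form a Müntz set. Then for every $\eta>0$ some nonzero measure on $[-\eta,\eta]$ annihilates $1$ and all $t^m$, $m\in M$. If there are only finitely many elements of that parity, the measure can be taken finitely supported.

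*Proof.* (i) In the first case, $\tau-\tau([0,b])\delta_0$ annihilates $1$ as well as the given powers, so it is zero. In the second case, the atom of $\tau$ at the rightmost positive point would dominate $\int t^m d\tau$ for large $m$.

(ii) Let $j\in\{0,1\}$ be the parity in question. There is a nonzero measure $\tau$ on $[0,\eta]$ that annihilates $1$ and the $t^m$ with $m\in M$, $m\equiv j\pmod 2$. If these conditions are finite in number, linear algebra provides a finitely supported $\tau$. Since $\tau$ annihilates $1$, it is not concentrated at $0$. Let $\check\tau$ be its reflection in the origin. Then $\tau+(-1)^j\check\tau$ is nonzero, and it also annihilates all powers of the other parity. $\square$

We shall also embed each signature coordinate in a bounded power series. Unitary developments were used for this purpose in [8], and tridiagonal matrices like those below appear in [14].

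**Lemma 2.3.** For each word $w$ of length $m\ge1$ there are $\varphi_n\in A_n$, $n\ge1$, such that
$$
\varphi_m(g)=g_w,\qquad |\varphi_n(g)|\le2^n\sum_{|v|=n}|g_v|,
$$
and $\big|\sum_{n\ge1}\varphi_n(g)t^n\big|\le1$ for every entire $g\in G$ and every real $t$.

*Proof.* Write $w=i_1\cdots i_m$, and let $E_{j,l}$, $0\le j,l\le m$, be the matrix units. For each letter $i$ put
$$
M_i:=\sum_{j:\,i_j=i}(E_{j-1,j}-E_{j,j-1}).
$$
These matrices are skew-symmetric and have norm at most $2$. For a word $v$, let $M_v$ be the corresponding product, and set $U_t(g):=\sum_vt^{|v|}g_vM_v$.

This series converges absolutely for entire $g$, and $U_t$ is multiplicative. Skew-symmetry and (2.2) give $U_t(g^{-1})=U_t(g)^T$. Thus $U_t(g)$ is orthogonal for real $t$, and its entries are bounded by $1$.

Take $\varphi_n(g):=\sum_{|v|=n}g_v(M_v)_{0,m}$. The only way to move from index $0$ to index $m$ in $m$ steps is to go up at every step. So for $|v|=m$ the entry $(M_v)_{0,m}$ is $1$ if $v=w$ and $0$ otherwise. $\square$

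## 3 Periods of Signatures

For $g\in G\setminus\{\mathbf 1\}$, consider the set of $n\ge1$ at which level $n$ of $g$ is nonzero. By (2.1), this set is closed under addition. It therefore contains all large multiples of its greatest common divisor.

**Definition 3.1.** This greatest common divisor is the *period* of $g$. We write $G^{(k)}$ for the set of elements of period $k$. The *twin* of $g\in G^{(k)}$ is $g^*:=D_\zeta g$, where $\zeta=e^{\pi\sqrt{-1}/k}$.

Passing to the twin multiplies level $kj$ by $(-1)^j$. So $g^*$ is real, and it lies in $G$ because dilations preserve (2.1).

The semigroup of nonzero levels and dilations by roots of unity were used by Boedihardjo and Geng [2]. They proved, using polynomial approximation in several complex variables, that nontrivial signatures of paths of finite length have period one. We need the possible periods for all $p$. Let
$$
P_1:=e_2,\qquad P_{k+1}:=e_1P_k-P_ke_1.
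$$
Then $P_k$ is a homogeneous Lie polynomial of degree $k$, in which the word $1\cdots12$ has coefficient $1$.

**Theorem 3.2.** The periods of the elements of $X_p\setminus\{\mathbf 1\}$ are exactly the integers $1\le k\le p$. For each such $k$, the map $t\mapsto\exp(tP_k)$ sends compact intervals homeomorphically onto $p$-compact sets.

*Proof.* Let $g\in X_p$ have period $k$. Choose a nonempty word $w$ with $g_w\neq0$, take the $\varphi_n$ of Lemma 2.3, and put
$$
W(z):=\sum_{j\ge1}\varphi_{kj}(g)z^j.
$$
This function is not constant, since $g_w$ is one of its coefficients. By (2.3), its $j$th coefficient is at most $C_1^j(j!)^{-k/p}$ in modulus. So $W$ is entire of order at most $p/k$. For $t\ge0$,
$$
W(t^k)=\sum_n\varphi_n(g)t^n,\qquad W(-t^k)=\sum_n\varphi_n(g^*)t^n.
$$
Lemma 2.3 now shows that $|W|\le1$ on the whole real line. By the Phragmén–Lindelöf and Liouville theorems, an entire function of order less than one that is bounded on a line is constant. Hence $k\le p$.

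Conversely, let $k\le p$. The increments $\exp((s'-s)tP_k)$, $0\le s\le s'\le1$, lie in $G$ and are multiplicative. Their level $n$ is $O(|s'-s|^{n/k})$, hence $O(|s'-s|^{n/p})$, uniformly for bounded $t$. Their truncations at level $\lfloor p\rfloor$ are therefore weakly geometric $p$-rough paths, which depend continuously on $t$. By the uniqueness in Lyons' extension theorem, the signature is $\exp(tP_k)$. It has period $k$ when $t\ne0$, and $t$ is one of its coordinates. $\square$

The next lemma is the main step. On the elements of period $k$, a Müntz set of levels inside either of the two relevant classes modulo $2k$ is as good as the whole class.

**Lemma 3.3.** Let $\sigma$ be a compactly supported measure on $G$ that annihilates $\Lambda$. Let $k\ge1$ and $r\in\{0,k\}$. Suppose that $\Lambda\cap(r+2k\mathbb Z)$ is a Müntz set, or that it is infinite and $\sigma$ is finitely supported. Then the restriction of $\sigma$ to $G^{(k)}$ annihilates every level $n\ge0$ with $n\equiv r\pmod{2k}$.

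*Proof.* We treat the Müntz case. For the other case, replace "a Müntz set" by "infinite" throughout.

Let $\Sigma$ be the $\sigma$-algebra generated by the moduli $g\mapsto|g_w|$. An element $g$ has period $k$ if and only if $g_w=0$ whenever $k\nmid|w|$, and $g_ug_v\ne0$ for some nonempty words $u,v$ with
$$
k\mid|v|,\qquad |u|=|v|+k. \tag{3.1}
$$
There are countably many such pairs. So $G^{(k)}$ is a countable disjoint union of sets $E\in\Sigma$, on each of which $g_ug_v\ne0$ for a fixed pair satisfying (3.1). Fix such $E,u,v$. It suffices to prove that
$$
\int_Eg_w\,d\sigma=0\quad\text{whenever }|w|\equiv r\pmod{2k}. \tag{3.2}
$$

Put $N:=2(|u|+|v|)$, which is a multiple of $2k$. The function $Q:=(g_ug_v)^2$ belongs to $A_N$, is nonnegative, and is positive on $E$. The class $r+2k\mathbb Z$ splits into finitely many classes modulo $N$. Hence there is $a\equiv r\pmod{2k}$ such that $\Lambda\cap(a+N\mathbb Z)$ is a Müntz set.

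Let $n\ge0$ satisfy $n\equiv a\pmod N$, and let $f\in A_n$. Then $M:=\{m\ge1:n+mN\in\Lambda\}$ is a Müntz set, and $\int fQ^m d\sigma=0$ for $m\in M$. Applying Lemma 2.2(i) to the image of $f\sigma$ under $Q$ gives
$$
\int_{\{Q>0\}}f\,d\sigma=0.
$$

Multiplying $f$ by the $N$th power of any coordinate does not change its degree modulo $N$. Since $N$ is even, the measure $f1_{\{Q>0\}}\sigma$ therefore annihilates the unital algebra generated by the functions $|g_w|^N$. These functions generate $\Sigma$ and are bounded on the support of $\sigma$. The functional monotone class theorem yields
$$
\int_{\{Q>0\}}fh\,d\sigma=0\quad\text{for all bounded }\Sigma\text{-measurable }h. \tag{3.3}
$$

It remains to pass from the class of $a$ modulo $N$ to its class modulo $2k$. The function
$$
R:=g_u^2\,g_v^{N-2}
$$
is $\Sigma$-measurable and positive on $E$. By (3.1), its degree is $2k+N|v|$, which is congruent to $2k$ modulo $N$. Given $w$ as in (3.2), choose $j\ge0$ with $|w|+2kj\equiv a\pmod N$. In (3.3) take
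$$
f=g_wR^j,\qquad h=R^{-j}1_{E\cap\{R>\varepsilon\}}.
$$
This gives $\int_{E\cap\{R>\varepsilon\}}g_w\,d\sigma=0$. Letting $\varepsilon\downarrow0$ proves (3.2). $\square$

## 4 Signature Kernels on Rough Paths

We can now characterize the properties of Definition 1.1. The relevant conditions on the levels are as follows.

**(M$_p$)** For every integer $1\le k\le p$,
$$
\sum_{\substack{n\in\Lambda,\ n\ge1\\ n\equiv0\ (\mathrm{mod}\ 2k)}}\frac1n=\infty
\qquad\text{and}\qquad
\sum_{\substack{n\in\Lambda\\ n\equiv k\ (\mathrm{mod}\ 2k)}}\frac1n=\infty.
$$

**(I$_p$)** For every integer $1\le k\le p$, both of these sums have infinitely many terms.

**Lemma 4.1.**

(i) Let $\sigma$ be a compactly supported measure on $G$ that annihilates $\Lambda$ and is concentrated on $\{\mathbf 1\}\cup\bigcup_{k\le p}G^{(k)}$. If (M$_p$) holds, or if (I$_p$) holds and $\sigma$ is finitely supported, then $\sigma$ is a multiple of $\delta_{\mathbf 1}$.

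(ii) If (M$_p$) fails, there is an integer $k\le p$ such that, for every $\eta>0$, some nonzero measure on $\{\exp(tP_k):|t|\le\eta\}$ annihilates $\Lambda\cup\{0\}$. If (I$_p$) fails, this measure can be taken finitely supported.

*Proof.* (i) Let $k\le p$. By Lemma 3.3 with $r=0$ and $r=k$, the restriction of $\sigma$ to $G^{(k)}$ annihilates all levels divisible by $k$. The other levels vanish identically on $G^{(k)}$. So this restriction annihilates every level and is zero.

(ii) Take a $k$ at which the condition fails, and put $M:=\{m\ge1:km\in\Lambda\}$. Let $\tau$ be the measure given by Lemma 2.2(ii). Level $km$ of $\exp(tP_k)$ is $t^mP_k^m/m!$, and all other levels vanish. The image of $\tau$ under the injective map $t\mapsto\exp(tP_k)$ has the required properties. $\square$

**Theorem 4.2.** Let $d\ge2$ and $p\ge1$, and let $K$ be given by (1.1).

(i) $K$ is universal on $X_p$ if and only if $\alpha_0>0$ and (M$_p$) holds.

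(ii) $K$ is characteristic on the laws carried by $p$-compact sets if and only if (M$_p$) holds.

(iii) $K$ is strictly positive definite on $X_p$ if and only if $\alpha_0>0$ and (I$_p$) holds.

(iv) Let the weights be bounded and let $\Theta$ be any normalization. Then $K_\Theta$ is characteristic on all Borel probability laws on $X_p$ if and only if (M$_p$) holds.

*Proof.* By Theorem 3.2, $X_p\subseteq\{\mathbf 1\}\cup\bigcup_{k\le p}G^{(k)}$, and the sets in Lemma 4.1(ii) are $p$-compact. The measure $\delta_{\mathbf 1}$ annihilates every level except level zero. Statements (i)–(iii) thus follow from Lemmas 2.1 and 4.1.

For (iv), suppose that (M$_p$) holds and that two laws $\mu,\nu$ on $X_p$ have the same embedding under $K_\Theta$. Let $\sigma$ be the image of $\mu-\nu$ under $\Theta$. Since $\Theta$ is bounded, $\sigma$ is carried by a compact set of the form $\{g\in G:\sup_w|g_w|\le b\}$. By (2.4), it annihilates $\Lambda$. Positive dilations preserve periods, so Lemma 4.1(i) applies. As $\sigma$ has total mass zero, $\sigma=0$. A continuous injection between Polish spaces maps Borel sets to Borel sets, by the Lusin–Souslin theorem. Hence $\mu=\nu$.

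Suppose now that (M$_p$) fails, and take $k$ from Lemma 4.1(ii). We have $\Theta(\exp(tP_k))=\exp(\theta(t)P_k)$, where $\theta:\mathbb R\to\mathbb R$ is continuous and injective and $\theta(0)=0$. The range of $\theta$ thus contains an interval $[-\eta,\eta]$. Pull back the measure of Lemma 4.1(ii) by $\Theta$. Its positive and negative parts, scaled to mass one, are distinct laws on $X_p$ with the same embedding. $\square$

The conditions do change at every integer. Fix $k\ge2$ and let
$$
\alpha_n=1+\cos(\pi n/k).
$$
This kernel is a combination of complex dilations of the unweighted kernel, of the kind considered in [5]. It omits exactly the odd multiples of $k$. For $j<k$, the set $\Lambda$ contains all levels congruent to $0$ or $j$ modulo $2jk$. So the kernel is universal on $X_p$ if and only if $p<k$. For $k=2$, it is universal on paths of finite length but not on rough paths of Brownian regularity.

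Very few levels can suffice. Let $\Lambda$ consist of $0$ and the integers in the intervals $[2^j,2^j(1+1/j)]$, $j\ge1$. This set has density zero. For large $j$, the $j$th interval contributes at least a constant multiple of $1/j$ to each sum in (M$_p$). The kernel is therefore universal for every $p$.

In applications, time is often added to a path as an extra coordinate. This removes the arithmetic conditions. For $T>0$, let $Y_T\subseteq X_p$ consist of the signatures of the rough paths whose first coordinate is $s\mapsto Ts$.

**Proposition 4.3.** The density required in Definition 1.1 holds for all $p$-compact $Z\subseteq\bigcup_{T>0}Y_T$ if and only if $\Lambda$ is a Müntz set. For fixed $T$, it holds for all $p$-compact $Z\subseteq Y_T$ if and only if $\Lambda$ is infinite.

*Proof.* On $Y_T$ the coordinate $g_1$ of the one-letter word $1$ equals $T$, so the period is one. Let $\Lambda$ be a Müntz set, and let $\sigma$ be a measure on $Z$ that annihilates it. By Lemma 3.3, $\sigma$ annihilates all levels of one parity. Let $\sigma^*$ be its image under $g\mapsto g^*$. One of $\sigma\pm\sigma^*$ annihilates every level and is thus zero. Since $\sigma$ lives on $\{g_1>0\}$ and $\sigma^*$ on $\{g_1<0\}$, we get $\sigma=0$. Necessity is the Müntz theorem, applied to $Z=\{\exp(Te_1):1\le T\le2\}$.

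For fixed $T$, the identity $g_w=g_1g_w/T$ shows that $A_n\subseteq A_{n+1}$ on $Y_T$. A measure there that annihilates infinitely many levels thus annihilates all of them. If $\Lambda$ is finite, then $\mathcal H_K$ is finite-dimensional, whereas $Y_T$ has infinite $p$-compact subsets. $\square$

## 5 Unnormalized Kernels and Unbounded Laws

Laws such as the Wiener measure are not compactly supported, and $K$ is often applied to them without normalization. In this section the weights are bounded and the input space is $X:=\bigcup_pX_p$. For a law $\mu$ on $X$ with integrable coordinates, put
$$
\varepsilon_n(\mu):=\sup_{|w|\ge n}\Big|\int g_w\,d\mu\Big|^{1/|w|},\qquad n\ge1.
$$
Let $\mathcal P_\infty$ be the class of laws with $\varepsilon_n(\mu)\to0$, that is, those whose expected signature has infinite radius of convergence. For $1<\rho<\infty$, let $\mathcal P_\rho$ be the class with $\varepsilon_n(\mu)=O(n^{-1/\rho})$. Brownian motion on $[0,1]$ has expected signature $\exp(\frac12\sum_ie_i^2)$, so its law belongs to $\mathcal P_2$.

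We use a moment bound from [7, 8]. If $|w|=n\ge1$, then by (2.1) $g_w^{2m}$ is a sum of at most $(2m)^{2mn}$ coordinates of level $2mn$. Therefore
$$
\|g_w\|_{L^{2m}(\mu)}\le(2m\,\varepsilon_n(\mu))^n. \tag{5.1}
$$
Consequently $\sum_w\|g_w\|_{L^q(\mu)}<\infty$ for $\mu\in\mathcal P_\infty$ and $1\le q<\infty$. So (2.4) applies to differences of such laws. Moreover, $\mathcal H_K$ has the same closure in $L^q(\mu)$ as the span of the $A_n$, $n\in\Lambda$.

We shall need two known results.

**Lemma 5.1** ([8, Proposition 6.1]). Two laws in $\mathcal P_\infty$ with the same expected signature are equal.

**Lemma 5.2** (Fuchs [11]). Let $0<a_1<a_2<\cdots$ with $\inf_i(a_{i+1}-a_i)>0$. The functions $t^{a_i}e^{-t}$ span a dense subspace of $L^2(0,\infty)$ if and only if
$$
\int_1^\infty\exp\Big(2\sum_{a_i<r}\frac1{a_i}\Big)\frac{dr}{r^2}=\infty.
$$

We also need a gap theorem of the type proved by Macintyre [16] and by Anderson and Binmore [1]. We prove the form required, using a Blaschke product in the manner of Newman [18].

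**Lemma 5.3.** Let $\Gamma$ be a set of positive integers, and put $\psi(N):=\exp\big(2\sum_{\gamma\in\Gamma,\,\gamma\le N}1/\gamma\big)$. Let $F(z)=\sum_{n\in\Gamma}c_nz^n$ with $|c_n|\le A\varepsilon_n^n$, where $\varepsilon_n>0$ decreases to zero. If $F$ is bounded on $[0,\infty)$ and $\liminf_N\varepsilon_N\psi(N)=0$, then $F=0$.

*Proof.* Fix $m\in\Gamma$ and $N\ge m$. With $\gamma$ running over the elements of $\Gamma\setminus\{m\}$ up to $N$, put
$$
B(z):=\prod_\gamma\frac{\gamma-z}{\gamma+z},\qquad L:=2\sum_\gamma\frac1\gamma.
$$
The rational function $B(z)/(1+z)^2$ is the Laplace transform of an exponentially decaying function $h$ on $(0,\infty)$. Extend $h$ by zero. The Fourier transform of $h(\cdot+L)$ is
$$
H(y)=\frac{e^{i\vartheta(y)}}{(1+iy)^2},\qquad \vartheta(y):=2\sum_\gamma\Big(\frac y\gamma-\arctan\frac y\gamma\Big).
$$
We have
$$
0\le\vartheta'(y)=\sum_\gamma\frac{2y^2}{\gamma(\gamma^2+y^2)}\le\sum_\gamma\frac{|y|}{\gamma^2}\le2|y|.
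$$
Thus $\|H\|_2$ and $\|H'\|_2$ are bounded by absolute constants. The Plancherel theorem and the Cauchy–Schwarz inequality give $\|h\|_1\le C_0$ with $C_0$ absolute.

Take $t:=1/(2\varepsilon_N)$ and integrate termwise:
$$
\int_0^\infty F(te^{-u})h(u)\,du=\frac{c_mt^mB(m)}{(1+m)^2}+\sum_{n\in\Gamma,\,n>N}\frac{c_nt^nB(n)}{(1+n)^2}.
$$
The left side is at most $C_0\sup_{[0,\infty)}|F|$ in modulus. The last sum is at most $A$ in modulus, because $|B(n)|\le1$ and $|c_n|t^n\le A2^{-n}$.

Next, $\log\big|\frac{\gamma-m}{\gamma+m}\big|+\frac{2m}\gamma$ is absolutely summable over all positive integers $\gamma\ne m$. Hence $|B(m)|\ge b_m\psi(N)^{-m}$, with $b_m>0$ independent of $N$. It follows that
$$
|c_m|\le C_m\big(\varepsilon_N\psi(N)\big)^m,
$$
with $C_m$ independent of $N$. So $c_m=0$. $\square$

For $j=0,1$, let $\Lambda_j$ be the set of positive elements of $\Lambda$ of parity $j$. Its upper logarithmic density within that parity is
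$$
\Delta_j:=\limsup_{N\to\infty}\frac2{\log N}\sum_{n\in\Lambda_j,\ n\le N}\frac1n\in[0,1].
$$

**Theorem 5.4.** Let the weights be bounded and let $1<\rho<\infty$.

(i) If $\min(\Delta_0,\Delta_1)>1-1/\rho$, then $K$ is characteristic on $\mathcal P_\rho$. If also $\alpha_0>0$, then $\mathcal H_K$ is dense in $L^q(\mu)$ for all $\mu\in\mathcal P_\rho$ and $1\le q<\infty$.

(ii) If $\min(\Delta_0,\Delta_1)<1-1/\rho$, then $K$ is not characteristic on $\mathcal P_\rho$. Moreover, there is $\mu\in\mathcal P_\rho$ such that $\mathcal H_K$ is dense in no $L^q(\mu)$, $1\le q<\infty$.

(iii) If $\sum_{n\ge1,\,n\notin\Lambda}1/n<\infty$, the conclusions of (i) hold with $\mathcal P_\infty$ in place of $\mathcal P_\rho$.

*Proof.* We prove (i) and (iii) together. Let $\sigma$ be either $\mu-\nu$ or $f\mu$, where $\mu,\nu$ lie in the class considered and $f$ lies in the dual of $L^q(\mu)$. By (2.4) and the Hahn–Banach theorem, it suffices to show that $\sigma=0$ whenever $\sigma$ annihilates $\Lambda\cup\{0\}$.

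Hölder's inequality and (5.1) give
$$
\int|g_w|\,d|\sigma|\le A\,\varepsilon_{|w|}^{|w|},\qquad |w|\ge1, \tag{5.2}
$$
for some constant $A$ and some positive sequence $\varepsilon_n$ decreasing to zero. In case (i) we may take $\varepsilon_n=O(n^{-1/\rho})$.

Fix a nonempty word $w$, take the $\varphi_n$ of Lemma 2.3, and put
$$
F(z):=\sum_{n\ge1}z^n\int\varphi_n\,d\sigma.
$$
The $n$th coefficient is at most $A(2d\varepsilon_n)^n$ in modulus, and it vanishes for $n\in\Lambda$. Fubini's theorem and Lemma 2.3 give $|F|\le|\sigma|(G)$ on the real line.

The even and odd parts of $F$ are therefore bounded on $[0,\infty)$. Their exponents lie in $\Gamma_0$ and $\Gamma_1$ respectively, where $\Gamma_j$ is the set of positive integers of parity $j$ outside $\Lambda$. The function $\psi$ of $\Gamma_j$ satisfies
$$
\psi(N)\le CN\exp\Big(-2\sum_{n\in\Lambda_j,\ n\le N}\frac1n\Big).
$$
In case (i), this is at most $N^{1-\Delta_j+o(1)}$ along a subsequence, and $1-\Delta_j<1/\rho$. In case (iii), $\psi$ is bounded. In both cases Lemma 5.3 shows that $F=0$, and in particular $\int g_w\,d\sigma=0$.

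Thus $\sigma$ annihilates every level. If it were nonzero, its positive and negative parts, scaled to mass one, would be distinct laws with the same expected signature. They lie in $\mathcal P_\infty$ by (5.2), which contradicts Lemma 5.1.

For (ii), put $s:=\rho/(\rho-1)$ and choose $j$ with $s\Delta_j<1$. Consider the exponents $1+n/s$ with $n\in\Lambda_j\cup\{0\}$. For these, the exponential in Lemma 5.2 is $O(r^\kappa)$ for some $\kappa<1$, so the integral converges. Hence there is a nonzero real $f\in L^2(0,\infty)$ orthogonal to all the corresponding functions $t^{1+n/s}e^{-t}$. This is also clear when $\Lambda_j$ is finite.

Let $\tau$ be the image of $f(t)te^{-t}dt$ under $t\mapsto t^{1/s}$. It is nonzero and annihilates $x^n$ for $n\in\Lambda_j\cup\{0\}$. By the Cauchy–Schwarz inequality and Stirling's formula,
$$
\int x^n\,d|\tau|\le\|f\|_2\Big(\int_0^\infty t^{2+2n/s}e^{-2t}dt\Big)^{1/2}\le C^nn^{n/s},\qquad n\ge1.
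$$
Let $\sigma$ be the image of $\tau+(-1)^j\check\tau$ under $x\mapsto\exp(xe_1)$. It is nonzero and annihilates $\Lambda\cup\{0\}$.

Level $n$ of $\exp(xe_1)$ is $x^ne_1^n/n!$, and $1/s-1=-1/\rho$. So $\sigma^+$, $\sigma^-$ and $|\sigma|$, scaled to mass one, belong to $\mathcal P_\rho$. The first two are distinct and have the same embedding. If $\mu$ denotes the third, the bounded nonzero function $d\sigma/d\mu$ annihilates $\mathcal H_K$ in every $L^q(\mu)$. $\square$

Part (iii) extends the density theorem [7, Theorem 2.4] for rough paths to kernels that omit infinitely many levels. By part (i), Brownian signature features remain dense in $L^q$ when only the constants and more than half of the levels of each parity are kept. By part (ii), one half cannot be lowered over the class $\mathcal P_2$, whereas after normalization a set of density zero is enough to separate all laws. Theorem 5.4 does not decide the critical case $\min(\Delta_0,\Delta_1)=1-1/\rho$.
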